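\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Exact Local Search Implies Polynomial-Time Minimization\\ on Jump Systems and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms on jump systems rest on the fact that a point is optimal if no step of L$_1$-length at most two improves it. We call a function on $\Z^n$ $k$-step convex if steps of length at most $k$ certify optimality after an arbitrary separable convex function is added. For $k\ge3$, no local rule has the geodesic property. We show that, nevertheless, for every fixed $k$ such a function can be minimized in polynomial time. A minimizer nearest to the initial solution, at distance $\mu$, is found with an expected number of $n^{k+O(1)}\log^3(\mu+2)$ comparisons of function values, and $\Omega(n^k)$ evaluations are necessary. The key is a quantitative form of the optimality criterion: the distance to an optimum is at most the sum of the corresponding distances in the $k$-dimensional coordinate sections. As further consequences, we minimize a separable convex function on a jump system with an expected number of $O(n^2\log^2n\log(\mu+2))$ oracle calls, which is optimal up to logarithmic factors, and we minimize a jump M-convex function in polynomial time under a fixed number of linear constraints with bounded coefficients.
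\end{abstract}

\section{Introduction}

Jump systems are sets of lattice points that obey the two-step exchange axiom of Bouchet and Cunningham \cite{BC}. The bases of a matroid, the feasible sets of a delta-matroid, and the degree sequences of the subgraphs of a graph all form jump systems. The basic optimization problem on them is
\begin{quote}
{\bf (JSC)} Minimize $\varphi(x)=\sum_{i=1}^n\varphi_i(x(i))$ subject to $x\in J$,
\end{quote}
with convex functions $\varphi_i:\Z\to\R$ and a finite jump system $J\subseteq\Z^n$ given by a membership oracle.

Ando, Fujishige, and Naitoh \cite{AFN} proved that a point of $J$ is optimal if no step of L$_1$-length at most two improves it. Minamikawa \cite{Min} showed that the steps can be chosen so that each one reduces the distance $\mu(x)$ to a nearest optimal solution by its own length. This \emph{geodesic property} bounds the number of iterations by $\mu(x_0)$, where $x_0$ is the initial solution; the bound can be exponential in the input size. The polynomial-time algorithm of Shioura and Tanaka \cite{ST} relies on a weak form of the same property, the \emph{minimizer cut}: a best local step reveals a coordinate halfspace that contains an optimal solution.

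We ask whether these properties are needed for efficiency, or whether the optimality criterion alone suffices. Call $f:\Z^n\to\R\cup\{+\infty\}$ \emph{$k$-step convex} if, for every separable convex $\varphi$, a point minimizes $f+\varphi$ whenever no step of length at most $k$ improves it. We study the problem
\begin{quote}
{\bf ($k$SC)} Minimize a $k$-step convex function $f$, given an evaluation oracle and a point $x_0$ with $f(x_0)<+\infty$.
\end{quote}
The case $k=2$ contains (JSC) and the minimization of M-convex and jump M-convex functions. Larger values of $k$ arise from integer programs with short Graver bases, and from side constraints as in the following example.

\medskip\noindent
{\bf Minsquare factors of prescribed size.}
Apollonio and Seb\H{o} \cite{AS} minimize the sum of the squared degrees over the subgraphs with a given number of edges. This is (JSC) with one additional equation. Steps of length two no longer certify optimality, but steps of length four do \cite{AS,Mur}.

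\medskip
Already for $k=3$ and $n=2$, local information yields neither a geodesic step nor a minimizer cut (Example~\ref{ex:nocut}). Our main result is that ($k$SC) is nevertheless solvable in polynomial time for every fixed $k$. A minimizer nearest to $x_0$ can be found with $n^{k+O(1)}\log^3(\mu(x_0)+2)$ comparisons in expectation, whatever the function values are (Theorem~\ref{th:main}). The exponent of $n$ cannot be smaller than $k$.

The proof starts from an inequality for $\mu$. If $\mu_S(x)$ denotes the distance from $x$ to a nearest optimum when only the coordinates in $S$ may change, then
\[
\mu(x)\le\sum_{|S|=k}\mu_S(x).
\]
Integrating over a penalty parameter gives the same inequality for the optimality gap (Theorem~\ref{th:section}). Hence long steps in $k$ randomly chosen coordinates reduce the gap geometrically, which settles the case of integer values (Theorem~\ref{th:long}). For real values, we use this algorithm to find feasible points near prescribed locations, and we choose the locations by an ellipsoid method.

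The inequality has two further consequences for jump systems. First, (JSC) can be solved with $O(n^2\log^2n\log(\mu(x_0)+2))$ oracle calls in expectation (Theorem~\ref{th:jsc}). This saves a factor of about $n^2$ over \cite{ST} and is optimal up to logarithmic factors. Second, a jump M-convex function can be minimized in polynomial time under any fixed number of linear constraints with bounded coefficients (Corollary~\ref{cor:side}).

The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}; the proofs of several lemmas are deferred to Section~\ref{sec:lemmas}.

We write $N=\{1,\dots,n\}$ and assume $n\ge\max(k,2)$, adding fixed variables if necessary. The $i$-th unit vector is $\chi_i$, and $\Z^S$ is the set of integer vectors that vanish outside $S\subseteq N$. A \emph{box} is a product of integer intervals, possibly infinite, and $[x,y]$ is the smallest box containing $x$ and $y$. The indicator function $\delta_X$ is $0$ on $X$ and $+\infty$ elsewhere. Every function $f$ to be minimized has a finite nonempty domain $\dom f=\{x\mid f(x)<+\infty\}$, and $\bar f$ denotes its convex envelope on $\R^n$. Separable convex functions may take the value $+\infty$ outside a box. Constant factors in $O(\cdot)$ may depend on $k$, whereas $O(1)$ in the exponent $k+O(1)$ is an absolute constant.

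\section{Preliminaries}

We define the class of functions under study, give examples, and review what is known about their minimization.

\subsection{$k$-Step Convex Functions}

A point $x\in\dom f$ is a \emph{$k$-local minimizer} of $f$ if $f(x)\le f(y)$ for all $y$ with $\norm{y-x}_1\le k$. This can be tested with $O(n^k)$ evaluations. The function $f$ is \emph{$k$-step convex} if it satisfies the equivalent conditions below. The short proof of the equivalence is in the Appendix.

\begin{pro}\label{pr:equiv}
The following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] For every separable convex $\varphi$, each $k$-local minimizer of $f+\varphi$ is a global minimizer of $f+\varphi$.
\item[\rm(b)] The same holds for every $\varphi=\ell+\delta_B$ with a linear function $\ell$ and a box $B$.
\item[\rm(c)] If $x,y\in\dom f$ are the only minimizers of $f+\ell$ on $[x,y]$ for some linear $\ell$, then $\norm{x-y}_1\le k$.
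\end{itemize}
If they hold for $f$, then they also hold for $\delta_{\dom f}$.
\end{pro}

By (a), the class is closed under adding a separable convex function, restricting to a box, and fixing variables, provided that the domain stays nonempty. We use this without further mention.

\subsection{Examples}

Let $\inc(x,y)$ be the set of vectors $s=\pm\chi_i$ with $x+s\in[x,y]$.

\paragraph{Jump systems.}
A nonempty set $J\subseteq\Z^n$ is a \emph{jump system} if, for all $x,y\in J$ and $s\in\inc(x,y)$, either $x+s\in J$ or $x+s+t\in J$ for some $t\in\inc(x+s,y)$. By \cite[Corollary 4.2]{AFN}, every $2$-local minimizer of (JSC) is optimal. Hence $\varphi+\delta_J$ is $2$-step convex. The holes of $J$ can be completely irregular. For instance, the points of a box with even component sum, together with any set of its other points, form a jump system.

\paragraph{Jump M-convex functions.}
A function $f$ is \emph{jump M-convex} \cite{Mur} if, for all $x,y\in\dom f$ and $s\in\inc(x,y)$, there is $t\in\inc(x+s,y)$ with
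\begin{equation}\label{eq:exc}
f(x)+f(y)\ge f(x+s+t)+f(y-s-t).
\end{equation}
All points of $\dom f$ then have component sums of the same parity, and (c) holds with $k=2$. M-convex functions are a special case. More generally, (c) with $k=2$ is, up to sign, the condition by which Shao and Xu \cite{SX} define valuated jump systems. On $\{0,1\}^n$ these are the valuated $\Delta$-matroids of Cheung et al.\ \cite{CCLV}.

\paragraph{Integer programs.}
Suppose that all elements of the Graver basis of an integer matrix $A$ have L$_1$-norm at most $k$. This holds with constant $k$ for $n$-fold matrices with fixed blocks \cite{EHKKLO}. If $Ax=Ay$ and $x\ne y$, there is a nonzero $d$ with $Ad=0$, $\norm d_1\le k$, and $x+d,\,y-d\in[x,y]$. So the indicator function of the solutions of $Ax=b$ in a finite box satisfies (c).

\medskip
The next example shows that the geodesic approach does not extend to $k=3$.

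\begin{example}\label{ex:nocut}
For a large integer $M$ let
\[
J_1=\{x\in\Z^2\mid x\ge0,\ 2x(1)+x(2)\le2M\},
\]
and let $J_2$ be obtained by interchanging the coordinates. Take $x,y\in J_1$ with $\norm{x-y}_1>3$. After possibly interchanging $x$ and $y$, either $x\le y$, or $y-x=(a,-b)$ with $a,b\ge1$. In the first case choose any $d\in\inc(x,y)$. In the second case put $d=(1,-2)$ if $b\ge2$, and $d=(1,0)$ if $b=1$. Then $x+d$ and $y-d$ lie in $J_1\cap[x,y]$ and differ from $x$ and $y$. By (c), the functions $f_j(x)=\delta_{J_j}(x)-x(1)-x(2)$ are $3$-step convex.

The two functions agree within distance $M-2$ of $x_0=(1,1)$. Their unique minimizers $(0,2M)$ and $(2M,0)$ lie in opposite open quadrants at $x_0$. Thus no rule that inspects a bounded neighborhood of $x_0$ can always produce a geodesic step or a minimizer cut. \qed
\end{example}

\subsection{Previous Results on Polynomial-Time Minimization}

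Let $\Phi$ be the L$_\infty$-diameter of the domain.

\paragraph{Domain reduction.}
Shioura \cite{Shi} minimized M-convex functions in polynomial time by minimizer cuts. Shioura and Tanaka \cite{ST} extended the method to (JSC) and to jump M-convex functions, with $O(n^4\log^2\Phi)$ oracle calls. The geodesic property was proved for jump M-convex functions in \cite{MS} and for (JSC) in \cite{Min}.

\paragraph{Augmentation.}
On subsets of $\{0,1\}^n$, an oracle that finds improving solutions suffices for optimization; see \cite{SWZ} for linear objectives and \cite{Chu} for nonlinear ones. For separable convex integer programs, Hemmecke, Onn, and Weismantel \cite{HOW} obtain a polynomial bound by moving along multiples of Graver basis elements, and powers of two suffice as step lengths \cite{EHKKLO}. Their analysis decomposes $x^*-x$ into moves that are individually feasible and whose gains add up to at least the total gain \cite{MSW}. It depends on the feasible set being a lattice coset within a box and on the objective being separable. We make neither assumption, and Theorem~\ref{th:section} takes the place of this decomposition.

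\paragraph{Side constraints.}
Murota \cite{Mur} treats jump M-convex functions under the single constraint $\sum_ix(i)=b$. Eisenbrand, Rohwedder, and W\k{e}grzycki \cite{ERW} prove sensitivity and proximity bounds for finding a matroid base that satisfies a few linear equations. Lassota and Ligthart \cite{LL} study matching problems with additional rows and columns.

\section{Our Results}\label{sec:results}

All randomized algorithms below are always correct; only their running time is random.

\subsection{Distance Inequality and a Long-Step Greedy Algorithm}

For $x\in\dom f$ and $S\subseteq N$ define
\begin{align*}
\mu_S(x)&=\min\{\norm{y-x}_1\mid y\text{ minimizes }f\text{ on }x+\Z^S\},\\
\gamma_S(x)&=f(x)-\min\{f(y)\mid y\in x+\Z^S\}.
\end{align*}
We put $\mu=\mu_N$ and $\gamma=\gamma_N$.

\begin{thm}\label{th:section}
If $f$ is $k$-step convex, then every $x\in\dom f$ satisfies
\[
\mu(x)\le\sum_{|S|=k}\mu_S(x),\qquad \gamma(x)\le\sum_{|S|=k}\gamma_S(x).
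\]
\end{thm}

Both inequalities can be tight. For example, let $k=2$ and $f(x)=-\sum_ix(i)$ on the degree sequences of the subgraphs of $K_n$. At $x=0$ all four quantities equal $n(n-1)$.

To exploit the theorem we need long steps inside a section. Let $\cA(m,k)$ be the finite set of primitive integer normal vectors of those linear hyperplanes in $\R^m$ that are spanned by integer vectors of L$_1$-norm at most $k$. It contains the unit vectors. If $\cA\supseteq\cA(m,k)$ is a finite set of nonzero integer vectors, then the hyperplanes normal to them cut $\R^m$ into pointed cones. We denote by $H(\cA)$ the set of primitive integer vectors on the extreme rays of these cones.

Put $H=H(\cA(k,k))$ and $\rho=k+\max_{h\in H}\norm h_\infty$. For $k=2$ we have $H=\{0,\pm1\}^2\setminus\{0\}$ and $\rho=3$. For $|S|=k$ and $L\ge2$, identify $\Z^S$ with $\Z^k$ and set
\[
\cT_S(L)=\{\tau h+e\mid \tau\in\{0,1,2,4,8,\dots\},\ \tau\le L,\ h\in H,\ e\in\Z^S,\ \norm e_\infty\le\rho\}.
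\]
This set has $O(\log L)$ elements. The offsets $e$ allow a step to avoid the holes of $\dom f$.

\medskip\noindent
{\bf Algorithm} \textsc{LongStep}\\
{\bf Step 0:} Let $L\ge2$ bound the L$_\infty$-diameter of $\dom f$. Set $x:=x_0$.\\
{\bf Step 1:} If $x$ is a $k$-local minimizer, return $x$.\\
{\bf Step 2:} Repeat $\binom nk$ times: draw a $k$-subset $S$ of $N$ uniformly at random,\\
\phantom{\bf Step 2:} and replace $x$ by a minimizer of $f$ on $x+\cT_S(L)$.\\
{\bf Step 3:} Go to Step 1.

\begin{thm}\label{th:long}
If $f$ is $k$-step convex and integer-valued, then \textsc{LongStep} finds a minimizer with an expected number of $O(n^k\log L\,\log(\gamma(x_0)+2))$ evaluations. Choosing the best $S$ in each update gives a deterministic algorithm whose bound is larger by the factor $\binom nk$.
\end{thm}

\subsection{Bounds Independent of the Function Values}

The following is our main theorem. Real arithmetic, square roots, and rounding are counted at unit cost.

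\begin{thm}\label{th:main}
Fix $k$. Given a $k$-step convex function $f:\Z^n\to\R\cup\{+\infty\}$ and $x_0\in\dom f$, a minimizer of $f$ nearest to $x_0$ in the L$_1$-distance can be found with an expected number of
\[
O\bigl(n^{k+O(1)}\log^3(\mu(x_0)+2)\bigr)
\]
evaluations and other operations. Function values are only compared with each other and with $+\infty$. The algorithm can be made deterministic at the cost of a factor $n^k$.
\end{thm}

We have not tried to reduce the constant in the exponent. For (JSC), a combinatorial algorithm gives a much smaller bound.

\begin{thm}\label{th:jsc}
Given $x_0\in J$, the problem {\rm(JSC)} can be solved with an expected number of $O(n^2\log^2n\,\log(\mu(x_0)+2))$ membership queries and evaluations of the functions $\varphi_i$.
\end{thm}

\begin{rmk}
For $|S|=k$, the function $-\sum_ix(i)$ is $k$-step convex on each of the domains $\{0\}$ and $\{0,\sum_{i\in S}\chi_i\}$. On the domain $\{0\}$, a correct algorithm must therefore query all $\binom nk$ points $\sum_{i\in S}\chi_i$. For $k=2$ these domains are jump systems. So the powers of $n$ in the expected bounds of Theorems~\ref{th:long} and~\ref{th:jsc} are optimal, and the one in Theorem~\ref{th:main} is optimal up to an additive constant.

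The perturbations in the definition cannot be dropped. If we know only that every $1$-local minimizer of $f$ itself is global, then exponentially many evaluations are needed even on $\{0,1\}^n$ \cite{Ald}. \qed
\end{rmk}

\subsection{Application to Jump M-convex Functions with Side Constraints}

\begin{thm}\label{th:side}
For all positive integers $r$ and $\Delta$ there is an integer $k=k(r,\Delta)$ with the following property. Let $f$ be jump M-convex, and let $A\in\Z^{r\times n}$ have entries of absolute value at most $\Delta$. Then the restriction of $f$ to $\{x\mid Ax=b\}$ is $k$-step convex whenever its domain is nonempty.
\end{thm}

\begin{cor}\label{cor:side}
Fix $r$ and $\Delta$, let $f$ and $A$ be as in Theorem~\ref{th:side}, and let $b\in\Z^r$. Given any $x_0\in\dom f$, we can minimize $f$ subject to $Ax\le b$, or detect infeasibility, with a number of evaluations and other operations that is polynomial in $n$ and $\log(\Phi+2)$.
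\end{cor}

\begin{proof}
Let $W=\max_{x\in\dom f}\norm{b-Ax}_\infty$. Define $F(x,s,s')=f(x)$ if $s,s'\in\Z^r$ satisfy $s+s'=0$ and $\norm s_\infty\le W$, and $F(x,s,s')=+\infty$ otherwise. This function satisfies \eqref{eq:exc}. Its restriction to $Ax+s=b$ is $k(r,\Delta)$-step convex and can be evaluated without knowing $W$. The domain of the restriction contains $(x_0,b-Ax_0,Ax_0-b)$ and has L$_1$-diameter at most $(1+2r\Delta)n\Phi$.

Add the separable convex penalty $M\sum_i\max(0,-s(i))$. For sufficiently large $M$, two values are compared by comparing first the penalties and then the values of $f$. Theorem~\ref{th:main} finds a minimizer, and its penalty is zero exactly when the problem is feasible.
\end{proof}

The corollary fails for jump systems without constant parity. The even points of $\{0,1\}^n$ together with at most one odd point form a jump system. If $n/2$ is an odd integer, then deciding whether it contains a point with component sum $n/2$ takes $\binom n{n/2}$ queries.

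\section{Proofs of Theorems}\label{sec:proofs}

We use three properties of $k$-step convex functions, which are proved in Section~\ref{sec:lemmas}. The first is a sensitivity bound; its case $k=2$ is contained in \cite[Lemma 2]{SX}.

\begin{lem}\label{le:release}
Let $f$ be $k$-step convex, and let $z\in\dom f$ minimize $f$ on a box $B$. Let $B'$ arise from $B$ by extending one of its intervals by one integer. Then some minimizer $z'$ of $f$ on $B'$ satisfies $\norm{z'-z}_1\le k$.
\end{lem}

The second says that the holes of $f$ are small.

\begin{lem}\label{le:round}
Let $f$ be $k$-step convex. For every real point $z\in\dom\bar f$ there is $w\in\Z^n$ with $\norm{w-z}_\infty\le k$ and $f(w)\le\bar f(z)$.
\end{lem}

The third is an analogue of the superadditivity of separable convex functions on an orthant \cite{MSW}.

\begin{lem}\label{le:para}
Let $f$ be $k$-step convex on $\Z^m$. Let $u,v\in\R^m$ satisfy $(a\cdot u)(a\cdot v)\ge0$ for all $a\in\cA(m,k)$. If $x,\,x+u+v\in\dom\bar f$, then
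\[
\bar f(x+u)+\bar f(x+v)\le\bar f(x)+\bar f(x+u+v).
\]
\end{lem}

We apply it to the following decomposition. By Carath\'eodory's theorem in a cone of the arrangement of $\cA$, every $v\in\R^m$ can be written as
\begin{equation}\label{eq:dec}
v=\sum_{j=1}^m\lambda_jh_j,\quad \lambda_j\ge0,\quad h_j\in H(\cA),\quad (a\cdot h_i)(a\cdot h_j)\ge0\ \text{ for all }a\in\cA\text{ and }i,j.
\end{equation}
Since $\cA$ contains the unit vectors, $\lambda_j\le\norm v_\infty$ for all $j$.

\subsection{Proof of Theorem \ref{th:section}}

Let $T\subseteq N$ with $|T|>k$, and let $y$ be a minimizer of $f$ on $x+\Z^T$ nearest to $x$. Fix $i\in T$, and start from a minimizer on the box $x+\Z^{T\setminus\{i\}}$ nearest to $x$. Extend the $i$-th interval of this box towards $y(i)$, one integer at a time, and apply Lemma~\ref{le:release} each time. After $|y(i)-x(i)|$ extensions the box contains $y$, so the point obtained minimizes $f$ on $x+\Z^T$. Therefore
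\[
\mu_T(x)\le\mu_{T\setminus\{i\}}(x)+k\,|y(i)-x(i)|.
\]
Summing over $i\in T$ and using $\norm{y-x}_1=\mu_T(x)$, we get
\[
(|T|-k)\,\mu_T(x)\le\sum_{i\in T}\mu_{T\setminus\{i\}}(x).
\]
Each $k$-subset of $T$ lies in exactly $|T|-k$ of the sets $T\setminus\{i\}$. Induction on $|T|$ now gives $\mu_T(x)\le\sum_{S\subseteq T,\,|S|=k}\mu_S(x)$. For $T=N$ this is the first inequality.

For $\lambda\ge0$, the function $f^\lambda(y)=f(y)+\lambda\norm{y-x}_1$ is $k$-step convex. Let $V_S(\lambda)$ be its minimum on $x+\Z^S$, and let $\mu_S^\lambda(x)$ be the quantity $\mu_S(x)$ for $f^\lambda$. Since $V_S$ is a minimum of finitely many affine functions of $\lambda$, its right derivative is the smallest slope among those attaining the minimum, namely $\mu_S^\lambda(x)$. Moreover, $V_S(0)=f(x)-\gamma_S(x)$, and $V_S(\lambda)=f(x)$ for large $\lambda$. Hence
\[
\gamma_S(x)=\int_0^\infty\mu_S^\lambda(x)\,d\lambda\qquad(S\subseteq N).
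\]
Integrating the first inequality for $f^\lambda$ over $\lambda$ gives the second. \qed

\subsection{Proof of Theorem \ref{th:long}}

\begin{lem}\label{le:step}
Let $f$ be $k$-step convex, and let $L$ be as in Step~0. For $x\in\dom f$ and $|S|=k$, some $d\in\cT_S(L)$ satisfies $f(x+d)\le f(x)-\gamma_S(x)/(2k)$.
\end{lem}

\begin{proof}
Define $g(w)=f(x+w)$ on $\Z^S$, and let $v$ minimize $g$. Decompose $v$ as in \eqref{eq:dec} with $\cA=\cA(k,k)$. Repeated use of Lemma~\ref{le:para} gives
\[
\sum_{j=1}^k\bigl(\bar g(\lambda_jh_j)-\bar g(0)\bigr)\le g(v)-\bar g(0)\le0.
\]
Choose $j$ with the smallest term. For every $\tau\in[\lambda_j/2,\lambda_j]$, convexity and $\bar g(0)\le g(0)$ yield
\[
\bar g(\tau h_j)\le\Bigl(1-\frac1{2k}\Bigr)\bar g(0)+\frac1{2k}\,g(v)\le f(x)-\frac{\gamma_S(x)}{2k}.
\]
If $\lambda_j\ge1$, take for $\tau$ a power of two with $1\le\tau\le\lambda_j\le L$ in this interval, and apply Lemma~\ref{le:round} to $\tau h_j$. If $\lambda_j<1$, apply it to $\lambda_jh_j$; the resulting point has L$_\infty$-norm at most $\rho$. In both cases we obtain the required element of $\cT_S(L)$.
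\end{proof}

By Lemma~\ref{le:step} and Theorem~\ref{th:section}, one update decreases $\gamma(x)$ in expectation by at least $\gamma(x)/(2k\binom nk)$. After $t$ executions of Step~2 the expected gap is thus at most $e^{-t/(2k)}\gamma(x_0)$. The gap is a nonnegative integer, so this also bounds the probability that $x$ is not optimal. Hence the expected number of executions is $O(\log(\gamma(x_0)+2))$, and each costs $O(n^k\log L)$ evaluations. The best $S$ gives at least the average decrease, which proves the deterministic bound. \qed

\subsection{Proof of Theorem \ref{th:main}}

We first assume $\dom f\subseteq x_0+[-L,L]^n$ with a known $L\ge2$, and look for any minimizer. For the analysis, fix a minimizer $x^*$ and let $K\subseteq\R^n$ be the Euclidean unit ball centered at $x^*$. Put
\[
\eta=\frac1{272\,n^6},\qquad R=1+\frac{2(k+1)}{\eta}.
\]

\paragraph{Probes.}
For $z\in\R^n$, let $\hat z$ be an integer vector with $\norm{\hat z-z}_\infty\le1/2$, and let $B(z)$ be the box $\hat z+[-R,R]^n$. Define
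\[
\omega(z)=\min_{w\in\dom f}\dist(w,B(z)),\qquad \kappa(z)=\Bigl(\omega(z),\ \min_{w\in B(z)}f(w)\Bigr),
\]
where $\dist$ is the L$_1$-distance. The pairs $\kappa(z)$ are ordered lexicographically. We call $z$ \emph{successful} if $B(z)$ contains a minimizer of $f$.

A \emph{probe} at $z$ computes $\kappa(z)$ as follows. The function $\delta_{\dom f}+\dist(\cdot,B(z))$ is integer-valued and, by Proposition~\ref{pr:equiv}, $k$-step convex. Its gap at $x_0$ is at most $nL$. So \textsc{LongStep} finds $\omega(z)$, together with a point $w$ attaining it, in $O(n^k\log^2(nL))$ expected evaluations. If $\omega(z)=0$, we grow the box $\{w\}$ to $B(z)$ by $2nR$ extensions. By Lemma~\ref{le:release} this yields a minimizer of $f$ on $B(z)$ with $O(n^{k+1}R)$ comparisons. Testing that point for $k$-local optimality tells us whether $z$ is successful. The algorithm stops at the first successful probe.

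\begin{lem}\label{le:probe}
Let $z=\theta u+(1-\theta)\sum_j\lambda_jz_j$, where $u\in K$, $\eta/2\le\theta\le1$, $\lambda_j\ge0$, and $\sum_j\lambda_j=1$. If $\kappa(z_j)\le\kappa(z)$ for all $j$, then $z$ is successful.
\end{lem}

\begin{proof}
Choose $w_j\in\dom f$ attaining $\omega(z_j)$; if $\omega(z_j)=0$, let it minimize $f$ on $B(z_j)$. Write $w_j=z_j+b_j+c_j$ with $\norm{b_j}_\infty\le R+1/2$ and $\norm{c_j}_1=\omega(z_j)\le\omega(z)$. Apply Lemma~\ref{le:round} to $\theta x^*+(1-\theta)\sum_j\lambda_jw_j$. It gives $w\in\dom f$ with
\begin{equation}\label{eq:probe}
f(w)\le\theta f(x^*)+(1-\theta)\sum_j\lambda_jf(w_j).
\end{equation}
With $c=(1-\theta)\sum_j\lambda_jc_j$, we also have
\[
\norm{w-c-\hat z}_\infty\le k+\theta+(1-\theta)(R+\tfrac12)+\tfrac12\le R+k+1-\theta(R-1)\le R.
\]
Thus $\omega(z)\le\dist(w,B(z))\le\norm c_1\le(1-\theta)\omega(z)$. It follows that $\omega(z)=0$, that $w\in B(z)$, and that $\omega(z_j)=0$ for all $j$. Let $m$ be the minimum of $f$ on $B(z)$. Then $f(w_j)\le m\le f(w)$ for all $j$, and \eqref{eq:probe} gives $m\le f(x^*)$.
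\end{proof}

\paragraph{Finding a cut.}
We adapt the pyramid construction of Nemirovski and Yudin \cite{NY}. Let $E\supseteq K$ be an ellipsoid. In this paragraph only, we use affine coordinates in which $E$ is the unit ball; this does not affect the hypothesis of Lemma~\ref{le:probe}. We show that $O(n^7)$ probes, if none is successful, give a unit vector $a$ with
\begin{equation}\label{eq:cut}
a\cdot u\le\frac1{2n}\qquad(u\in K).
\end{equation}

Put $\sigma=1/(4n)$ and $\zeta=4n^2\eta$. Probe the points $\pm\sigma\chi_i$, and let $z$ be one with the largest $\kappa$. We shall move $z$ so that $\kappa(z)$ increases and $\norm z_2$ decreases. Thus $\norm z_2\le\sigma$ and $\kappa(z)\ge\kappa(\pm\sigma\chi_i)$ at all times.

We also have $\norm z_2>\sigma^2$ at all times. Otherwise take any $u\in K$ and $\theta=\sigma^2\ge\eta/2$. The point $(z-\theta u)/(1-\theta)$ has Euclidean norm at most $4\sigma^2=\sigma/n$, so it lies in $\conv\{\pm\sigma\chi_i\}$. Then $z$ is successful by Lemma~\ref{le:probe}.

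Let $a=z/\norm z_2$, and let $\pi$ be the orthogonal projection onto the hyperplane $a^\perp$. Probe the $2n$ points
\[
z-\eta a\pm\zeta\,\pi(\chi_i)\qquad(i\in N).
\]
Since $\eta^2+\zeta^2\le17n^4\eta^2=\eta\sigma^2$, each of them has squared norm at most
\[
\norm z_2^2-2\eta\norm z_2+\eta^2+\zeta^2\le\norm z_2^2-\eta\sigma^2.
\]
If one of them has larger $\kappa$ than $z$, move $z$ there and repeat. Initially $\norm z_2^2=\sigma^2$, so there are at most $1/\eta$ moves.

Suppose that no move is possible. We claim that the current $a$ satisfies \eqref{eq:cut}. If $u\in K$ has $a\cdot u>2\sigma$, then $\sigma<a\cdot(u-z)\le1$. So $t=\eta/(a\cdot(u-z))$ satisfies $\eta\le t\le4n\eta$. Put
\[
z'=z-t(u-z)=z-\eta a-t\,\pi(u).
\]
We have $\norm{tu}_1\le nt\le\zeta$, so $z'$ is a convex combination of the $2n$ probed points. Moreover, $z=\theta u+(1-\theta)z'$ with $\theta=t/(1+t)\ge\eta/2$. By Lemma~\ref{le:probe}, $z$ is successful, a contradiction.

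\paragraph{The number of operations.}
Start with the ball $E$ of radius $\sqrt n\,L+1$ about $x_0$. After each cut \eqref{eq:cut}, apply the shallow-cut update of the ellipsoid method \cite[Section 3.3]{GLS}. It gives an ellipsoid that contains the part of $E$ satisfying the cut and has volume at most $e^{-c_0/n}\operatorname{vol}E$, for an absolute constant $c_0>0$. All these ellipsoids contain $K$. Hence a successful probe occurs within $O(n^2\log(nL))$ cuts. The expected total cost is $O(n^{k+O(1)}\log^3L)$. Randomness is used only in \textsc{LongStep}, so Theorem~\ref{th:long} also gives the deterministic bound.

It remains to find a nearest minimizer without knowing $L$. For sufficiently small $\varepsilon>0$, the minimizers of the $k$-step convex function $f_\varepsilon(x)=f(x)+\varepsilon\norm{x-x_0}_1$ are the minimizers of $f$ nearest to $x_0$; this perturbation is also used in \cite{Min}. Values of $f_\varepsilon$ are compared lexicographically, so $\varepsilon$ need not be known. Run the algorithm on the restriction of $f_\varepsilon$ to $x_0+[-L,L]^n$ for $L=2,4,16,256,\dots$, until the output is a $k$-local minimizer of $f_\varepsilon$. This happens at the latest when $L\ge\mu(x_0)$, so the last $L$ is at most $(\mu(x_0)+2)^2$. The cost bounds of the runs form a geometric series, and the theorem follows. \qed

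\subsection{Proof of Theorem \ref{th:jsc}}

We combine Theorem~\ref{th:section} with piecewise linear approximation, as in \cite{HS}, and with a replacement of the slopes by small integers, in the spirit of \cite{FT}.

Let $c_i(t)=\varphi_i(t+1)-\varphi_i(t)$. For a positive integer $\alpha$, put $\tilde c_i(t)=c_i(\alpha\lfloor t/\alpha\rfloor)$. Let $\tilde\varphi=\sum_i\tilde\varphi_i$ be a separable convex function with $\tilde\varphi_i(t+1)-\tilde\varphi_i(t)=\tilde c_i(t)$. The following proximity bound is proved in Section~\ref{sec:lemmas}.

\begin{lem}\label{le:coarse}
On any finite jump system, every minimizer of $\tilde\varphi$ is within L$_1$-distance $6n\alpha$ of a minimizer of $\varphi$.
\end{lem}

A \emph{phase} with parameter $\alpha$ starts at a point $x\in J$ and returns a point $x'\in J$. We show that it takes $O(n^2\log^2n)$ oracle calls in expectation and that
\begin{equation}\label{eq:phase}
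\mu(x)\le14n\alpha\quad\Longrightarrow\quad\mu(x')\le7n\alpha.
\end{equation}

\paragraph{An integer-valued objective.}
Put $D=14n\alpha$ and $B=x+[-D,D]^n$. At most $q=n(28n+1)$ slopes $\tilde c_i(t)$ occur within $B$, and they are obtained with $O(n^2)$ evaluations. Sort their distinct nonzero absolute values, and replace each nonzero slope by its sign times the rank of its absolute value. The new slopes define an integer-valued separable convex function $\psi$ on $B$, with slopes in $[-q,q]$.

A step of length at most two changes $\tilde\varphi$ by a signed sum of at most two slopes. The replacement is odd and strictly increasing, so it preserves the sign of such a sum. Hence $\psi$ and $\tilde\varphi$ have the same $2$-local minimizers on the jump system $J\cap B$, and therefore the same minimizers.

Let $g=\psi+\delta_{J\cap B}$. For the rest of the phase, $\gamma$ and $\gamma_S$ refer to $g$. It suffices to find $x'$ with $\gamma(x')\le\alpha$. Indeed, at most $\alpha$ improving steps then lead from $x'$ to a minimizer of $g$. By Lemma~\ref{le:coarse}, $x'$ is within $2\alpha+6n\alpha\le7n\alpha$ of a minimizer of $\varphi$ on $J\cap B$. If $\mu(x)\le D$, that minimizer is optimal for (JSC), and \eqref{eq:phase} follows.

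\paragraph{Reducing the gap.}
Put $P=\binom n2$, $\varepsilon=\alpha/(17P)$, and $\beta=\varepsilon/(32qP)$. We perform the random updates of \textsc{LongStep} on $g$ with $L=2D$, but omit the step lengths $\tau$ with $0<\tau<\beta$. Since $D/\beta$ is polynomial in $n$, an update takes $O(\log n)$ queries.

Let $\gamma'_S(y)\ge0$ be the decrease achieved at $y$ when $S$ is drawn. An omitted step has L$_1$-length at most $2\tau+6\le8\tau$, so it decreases $g$ by at most $8q\beta=\varepsilon/(4P)$. Lemma~\ref{le:step} therefore gives $\gamma'_S(y)\ge\gamma_S(y)/4-\varepsilon/(4P)$, and Theorem~\ref{th:section} gives
\begin{equation}\label{eq:trunc}
\sum_{|S|=2}\gamma'_S(y)\ge\frac{\gamma(y)-\varepsilon}4.
\end{equation}
The initial gap is at most $qnD$. By \eqref{eq:trunc}, the expected gap after $t$ updates is at most $\varepsilon+e^{-t/(4P)}qnD$. After $\lceil4P\ln(qnD/\varepsilon)\rceil=O(n^2\log n)$ updates it is at most $2\varepsilon$, and then the gap is at most $4\varepsilon$ with probability at least $1/2$.

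Now compute all $\gamma'_S$ at the current point. Accept the point as $x'$ if they are all at most $4\varepsilon$, and otherwise repeat the batch of updates. Each batch ends in acceptance with probability at least $1/2$. By \eqref{eq:trunc}, an accepted point satisfies $\gamma(x')\le\varepsilon+16P\varepsilon\le\alpha$. This proves the claims about a phase. The bound on its cost holds whether or not $\mu(x)\le D$.

\paragraph{The whole algorithm.}
Run phases with $\alpha=\alpha_0,\alpha_0/2,\dots,1$, where $\alpha_0$ is a power of two. In the last phase $\tilde\varphi-\varphi$ is constant and $\gamma(x')\le1$, so at most one more improving step for $g$ yields a minimizer of $\varphi$ on $J\cap B$. By \eqref{eq:phase}, it is optimal if $\alpha_0\ge\mu(x_0)$. Try $\alpha_0=2,4,16,256,\dots$, each time starting from $x_0$, until the output is a $2$-local minimizer. The total number of phases is $O(\log(\mu(x_0)+2))$. \qed

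\subsection{Proof of Theorem \ref{th:side}}

Jump M-convexity is preserved by translation, by changing signs of coordinates, by adding a linear function, and by restriction to a box. We also use the following two results, for functions with finite domains.

\begin{thm}[Kobayashi, Murota, and Tanaka \cite{KMT}]\label{th:KMT}
If $f$ and $f'$ are jump M-convex, then so is the convolution $z\mapsto\min_w\{f(w)+f'(z-w)\}$. For a partition $N_1,\dots,N_m$ of $N$, so is the aggregation
\[
z\mapsto\min\Bigl\{f(x)\Bigm|\sum_{i\in N_j}x(i)=z(j)\ \ (j=1,\dots,m)\Bigr\}.
\]
\end{thm}

\begin{thm}[{Liu \cite[Proposition 3.1]{Liu}}]\label{th:Liu}
Let $g$ be jump M-convex on $\Z^m$ and let $z\in\dom g$. Then there is $p\in\R^m$ such that $z$ minimizes $g(w)-p\cdot w$ over $w\in z+2\Z^m$.
\end{thm}

The next lemma is derived from Theorem~\ref{th:section} in Section~\ref{sec:lemmas}.

\begin{lem}\label{le:parity}
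Let $g$ be jump M-convex on $\Z^m$, $m\ge2$. If $z\in\dom g$ minimizes $g$ on $z+2\Z^m$, then $z$ is within L$_1$-distance $m^2$ of a global minimizer of $g$.
\end{lem}

We verify condition (c). Let $x$ and $y$ be the only minimizers of $f+\ell$ among the points $z\in[x,y]$ with $Az=b$. By the operations listed above we may assume that
\[
\ell=0,\qquad x=0,\qquad b=0,\qquad y\ge0,\qquad \dom f\subseteq[0,y].
\]
Let $\bar A$ be the matrix whose columns are all $m=(2\Delta+1)^r$ vectors of $\{-\Delta,\dots,\Delta\}^r$. Group the variables by their columns in $A$, and let $g$ be the resulting aggregation of $f$ on $\Z^m$. An empty group gives a variable fixed at zero. Let $Y\in\Z^m$ be the vector of group sums of $y$. Then
\[
\bar AY=0,\qquad \norm Y_1=\norm y_1,\qquad g(0)=f(0)=f(y)=g(Y).
\]

Let $\cA$ consist of $\cA(m,2)$ and the rows of $\bar A$, and put $C=\max_{a\in\cA}\norm a_\infty$. Define
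\[
k=m\,(5+2m^2C)\max_{h\in H(\cA)}\norm h_1,
\]
which depends only on $r$ and $\Delta$. Assume that $\norm y_1>k$. Then the decomposition \eqref{eq:dec} of $Y$ has a term $\lambda h$ with $\lambda>5+2m^2C$. The sign conditions in \eqref{eq:dec} and $\bar AY=0$ imply $\bar Ah=0$. Put $u=2h$, and note that $u\notin\{0,Y\}$. We shall prove
\begin{equation}\label{eq:goal}
g(u)+g(Y-u)\le g(0)+g(Y).
\end{equation}
Then one of $u$ and $Y-u$ is the vector of group sums of a point $z\in[0,y]\setminus\{0,y\}$ with $Az=0$ and $f(z)\le f(0)$. This contradicts the choice of $x$ and $y$.

For $M>0$, consider the function that equals $M\norm v_1$ on $\{v\in2\Z^m\mid\norm v_\infty\le\norm u_\infty\}$ and $+\infty$ elsewhere. It satisfies \eqref{eq:exc} with $t=s$. Its convolution $G$ with $g$ is jump M-convex by Theorem~\ref{th:KMT}. Moreover $G\le g$, the values $G(u)$ and $G(Y-u)$ are finite, and $G\to g$ pointwise as $M\to\infty$.

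Take vectors $p$ and $p'$ from Theorem~\ref{th:Liu} for $G$ at $u$ and at $Y-u$, respectively. Since $u\in2\Z^m$, we have
\begin{equation}\label{eq:supp}
G(0)\ge G(u)-p\cdot u,\qquad G(Y)\ge G(Y-u)+p'\cdot u.
\end{equation}
By Lemma~\ref{le:parity}, the function $G(z)-p\cdot z$ has a global minimizer $w$ within distance $m^2$ of $u$. Likewise, $G(z)-p'\cdot z$ has a global minimizer $w'$ within distance $m^2$ of $Y-u$. Then
\[
v:=w'-w-h=Y-5h+e,\qquad\norm e_1\le2m^2.
\]
Let $a\in\cA$ with $a\cdot h>0$. Then $a\cdot h\ge1$, and \eqref{eq:dec} gives $a\cdot v\ge(\lambda-5)\,a\cdot h-2m^2C>0$. The case $a\cdot h<0$ is symmetric. So Lemma~\ref{le:para} applies to the $2$-step convex function $G$ and the vectors $h,v$. It yields
\[
G(w)+G(w')\ge\bar G(w+h)+\bar G(w'-h)\ge G(w)+p\cdot h+G(w')-p'\cdot h.
\]
Hence $(p'-p)\cdot u\ge0$. Adding the inequalities \eqref{eq:supp}, we obtain $G(u)+G(Y-u)\le g(0)+g(Y)$. Letting $M\to\infty$ proves \eqref{eq:goal}. \qed

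\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{le:release}}

By symmetry, assume that the upper bound of coordinate $i$ is raised from $b$ to $b+1$. Let $m'$ be the minimum of $f$ on $B'$. If $f(z)=m'$, take $z'=z$. Otherwise let $0<\varepsilon<f(z)-m'$, and put
\[
g(w)=f(w)+\delta_{B'}(w)+(f(z)-m'-\varepsilon)\max(0,w(i)-b).
\]
The minimum of $g$ is at most $f(z)-\varepsilon<g(z)$. So some $z'$ with $\norm{z'-z}_1\le k$ has $g(z')<g(z)$. This point lies in $B'\setminus B$, because $z$ minimizes $f$ on $B$. Thus $z'(i)=b+1$ and $f(z')<m'+\varepsilon$. Since $f$ takes finitely many values, $f(z')=m'$ when $\varepsilon$ is small enough. \qed

\subsection{Proof of Lemma \ref{le:round}}

Let $\varepsilon>0$ and $g(w)=f(w)+\varepsilon\norm w_2^2$. The polyhedral function $\bar g$ has a subgradient $p$ at $z$. Let $X$ be the set of minimizers of $g(w)-p\cdot w$. Then $z$ is a convex combination of points of $X$, and $\bar g(z)$ is the same combination of their values.

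We claim that $\norm{x-y}_\infty\le k$ for all $x,y\in X$. Suppose that $y(i)-x(i)>k$, and consider
\[
g'(w)=g(w)-p\cdot w+\varepsilon\,(w(i)-x(i))(y(i)-w(i))+\delta_{[x,y]}(w).
\]
The quadratic terms in $w(i)$ cancel, so $g'$ is the sum of $f$ and a separable convex function. Both $x$ and $y$ minimize $g'$, and no point with $x(i)<w(i)<y(i)$ does. For small $\xi>0$, the point $x$ is therefore a $k$-local minimizer of $g'(w)-\xi w(i)$, while $y$ has a smaller value. This contradiction proves the claim.

Since $z\in\conv X$, every point of $X$ is within L$_\infty$-distance $k$ of $z$. One of these points satisfies
\[
f(w)\le g(w)\le\bar g(z)\le\bar f(z)+\varepsilon\max_{v\in\dom f}\norm v_2^2.
\]
As $\dom f$ is finite, the lemma follows by taking $\varepsilon$ small. \qed

\subsection{Proof of Lemma \ref{le:para}}

For a linear function $\ell$, call the convex hull of the minimizers of $f+\ell$ a \emph{cell} of $f$. The finitely many cells cover $\dom\bar f$, the function $\bar f$ is affine on each cell, and faces of cells are cells. On a one-dimensional cell, two consecutive minimizers are the only minimizers in the box they span. By (c), every edge of a cell is thus parallel to an integer vector of L$_1$-norm at most $k$.

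It follows that each cell $Q$ is described by inequalities with normal vectors in $\cA(m,k)$. Indeed, the direction space of every face is spanned by edge directions. Choose unit vectors that form a basis of a complement of the direction space of $Q$. Adding all but one of them to that space gives the hyperplanes that define the affine hull of $Q$. Adding all of them to the direction space of a facet gives a hyperplane that defines this facet. The same conclusion holds for $\dom\bar f$, which is a cell of the $k$-step convex function $\delta_{\dom f}$.

For $a\in\cA(m,k)$ and $0\le s,t\le1$, the number $a\cdot(x+su+tv)$ lies between $a\cdot x$ and $a\cdot(x+u+v)$. Hence
\[
F(s,t)=\bar f(x+su+tv)
\]
is finite, continuous, and convex on the unit square. In terms of $(s,t)$, each inequality describing a cell is either constant or bounded by a line $\alpha s+\beta t=c$, where $(\alpha,\beta)=\pm(a\cdot u,\,a\cdot v)$. By the hypothesis we may take $\alpha,\beta\ge0$. The function $F$ is affine on each region cut out by these finitely many lines.

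When such a line is crossed at a generic point in the direction of increasing $\alpha s+\beta t$, the gradient of $F$ changes by a multiple of $(\alpha,\beta)$, by continuity. The multiple is nonnegative, by convexity. So, for all but finitely many $s$, the derivative $\partial F/\partial s$ is nondecreasing in $t$ wherever it exists. Integrating over $s$ and using continuity, we see that $F(1,t)-F(0,t)$ is nondecreasing in $t$. Comparing $t=0$ with $t=1$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{le:coarse}}

We change $\tilde\varphi_i$ to $\varphi_i$ one coordinate at a time. It suffices to prove the following for a $2$-step convex function $g$: if $z$ minimizes $g(w)+\tilde\varphi_i(w(i))$, then some minimizer of $g(w)+\varphi_i(w(i))$ is within distance $6\alpha$ of $z$. We use
\[
\tilde c_i(t)\le c_i(t)\le\tilde c_i(t+\alpha).
\]

Among the minimizers of $g(w)+\varphi_i(w(i))$, choose $y$ with the smallest $|y(i)-z(i)|$. The function $\varphi_i-\tilde\varphi_i$ is nondecreasing. So if $y(i)>z(i)$, then $z$ is also such a minimizer, contrary to the choice of $y$. Thus $d=z(i)-y(i)\ge0$.

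Suppose that $d\ge\alpha+3$, and put $p=\tilde c_i(z(i)-2)$. Then $c_i(y(i)+1)\le p$. If $\norm{w-z}_1\le2$ and $w(i)\le z(i)$, then
\[
g(w)-g(z)\ge\tilde\varphi_i(z(i))-\tilde\varphi_i(w(i))\ge p\,(z(i)-w(i)).
\]
So $z$ is a $2$-local, and hence global, minimizer of $g(w)+p\,w(i)$ on the box $\{w\mid w(i)\le z(i)\}$. This gives $g(y)-g(z)\ge pd$.

If $\norm{w-y}_1\le2$ and $w(i)>y(i)$, then the choice of $y$ gives the strict inequality in
\[
g(w)-g(y)>\varphi_i(y(i))-\varphi_i(w(i))\ge-p\,(w(i)-y(i)).
\]
If $w(i)=y(i)$, then $g(w)\ge g(y)$. So, for small $\varepsilon>0$, the point $y$ is a $2$-local, and hence global, minimizer of $g(w)+(p-\varepsilon)w(i)$ on $\{w\mid w(i)\ge y(i)\}$. This gives $g(y)-g(z)\le(p-\varepsilon)d$, a contradiction.

Therefore $d\le\alpha+2\le3\alpha$. The point $z$ minimizes $g(w)+\varphi_i(w(i))$ on the box $\{w\mid w(i)=z(i)\}$. After $d$ extensions this box contains $y$. By Lemma~\ref{le:release}, some global minimizer is within distance $2d\le6\alpha$ of $z$. \qed

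\subsection{Proof of Lemma \ref{le:parity}}

By Theorem~\ref{th:section}, it suffices to show that $\mu_S(z)\le2$ whenever $|S|=2$. We may thus assume that $m=2$, that $z=0$, and that a nearest minimizer $y$ is nonnegative. Then $y$ is the unique minimizer of $g$ on $[0,y]$. Suppose that $\norm y_1>2$.

For $w\in\dom g\cap[0,y]$ with $w\ne y$, the exchange axiom \eqref{eq:exc} gives $d\in\{(2,0),(0,2),(1,1)\}$ with $w+d\in[0,y]$ and
\[
g(w+d)-g(w)\le g(y)-g(y-d)<0.
\]
For $w=0$ we must have $d=(1,1)$, because $0$ is optimal on $2\Z^2$. For $w=(1,1)$ we cannot have $d=(1,1)$, because $g(2,2)\ge g(0,0)>g(1,1)$. By symmetry, assume $g(3,1)<g(1,1)$. Apply \eqref{eq:exc} to $(0,0)$ and $(3,1)$ with $s=\chi_2$. Necessarily $t=\chi_1$, so
\[
g(0,0)+g(3,1)\ge g(1,1)+g(2,0).
\]
Hence $g(2,0)<g(0,0)$, a contradiction. \qed

\appendix
\section*{Appendix}
\section{Proof of Proposition \ref{pr:equiv}}

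Clearly (a) implies (b). Note that $z\mapsto\norm{z-x}_1$ is affine on $[x,y]$.

Suppose that (c) fails for $x$, $y$, and $\ell$. For small $\varepsilon>0$, the point $x$ is a $k$-local minimizer of $f(z)+\ell(z)-\varepsilon\norm{z-x}_1$ on $[x,y]$, but $y$ has a smaller value. So (b) implies (c).

Assume (c). Let $g=f+\varphi$, and suppose that $x\in\dom g$ is not a minimizer of $g$. Choose $y$ nearest to $x$ with $g(y)<g(x)$. Then $g(z)\ge g(x)$ for all $z\in[x,y]\setminus\{y\}$. Replace each $\varphi_i$ by its chord between $x(i)$ and $y(i)$. This gives an affine function $\ell$ with $\ell\ge\varphi$ on $[x,y]$ and equality at $x$ and $y$. Put $\lambda=(g(x)-g(y))/\norm{y-x}_1>0$. The function $f(z)+\ell(z)+\lambda\norm{z-x}_1$ equals $g(x)$ at $x$ and at $y$, and it is larger elsewhere on $[x,y]$. By (c) we have $\norm{y-x}_1\le k$, so $x$ is not a $k$-local minimizer of $g$. This proves (a).

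Finally, let $x\ne y$ be the only minimizers of $\delta_{\dom f}+\ell$ on $[x,y]$. Choose a linear $\ell'$ such that $f+\ell'$ has the same value at $x$ and $y$. For large $M$, these two points are the only minimizers of $f+\ell'+M\ell$ on $[x,y]$. Thus (c) for $f$ implies (c) for $\delta_{\dom f}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{Ald} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.} 11 (1983), 403--413.
\bibitem{AFN} K. Ando, S. Fujishige, and T. Naitoh. A greedy algorithm for minimizing a separable convex function over a finite jump system. \emph{J. Oper. Res. Soc. Japan} 38 (1995), 362--375.
\bibitem{AS} N. Apollonio and A. Seb\H{o}. Minconvex factors of prescribed size in graphs. \emph{SIAM J. Discrete Math.} 23 (2009), 1297--1310.
\bibitem{BC} A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. \emph{SIAM J. Discrete Math.} 8 (1995), 17--32.
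\bibitem{CCLV} N. Cheung, T. Chin, G. Liu, and C. Vinzant. Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275.
\bibitem{Chu} S. Chubanov. A scaling algorithm for optimizing arbitrary functions over vertices of polytopes. \emph{Math. Program.} 190 (2021), 89--102.
\bibitem{EHKKLO} F. Eisenbrand, C. Hunkenschr\"oder, K.-M. Klein, M. Kouteck\'y, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361.
\bibitem{ERW} F. Eisenbrand, L. Rohwedder, and K. W\k{e}grzycki. Sensitivity, proximity and FPT algorithms for exact matroid problems. \emph{Proc. FOCS}, 2024.
\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7 (1987), 49--65.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
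\bibitem{HOW} R. Hemmecke, S. Onn, and R. Weismantel. A polynomial oracle-time algorithm for convex integer minimization. \emph{Math. Program.} 126 (2011), 97--117.
\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37 (1990), 843--862.
\bibitem{KMT} Y. Kobayashi, K. Murota, and K. Tanaka. Operations on M-convex functions on jump systems. \emph{SIAM J. Discrete Math.} 21 (2007), 107--129.
\bibitem{LL} A. Lassota and K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. \emph{Proc. ICALP}, 2025, 112:1--112:18.
\bibitem{Liu} X. Liu. Jensen's inequality on parity classes of jump M-convex functions. arXiv:2610.13965.
\bibitem{Min} N. Minamikawa. Geodesic property of greedy algorithms for optimization problems on jump systems and delta-matroids. arXiv:2206.10439.
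\bibitem{MS} N. Minamikawa and A. Shioura. Time bounds of basic steepest descent algorithms for M-convex function minimization and related problems. \emph{J. Oper. Res. Soc. Japan} 64 (2021), 45--60.
\bibitem{Mur} K. Murota. M-convex functions on jump systems: A general framework for minsquare graph factor problem. \emph{SIAM J. Discrete Math.} 20 (2006), 213--226.
\bibitem{MSW} K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. \emph{Oper. Res. Lett.} 32 (2004), 468--472.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SWZ} A. S. Schulz, R. Weismantel, and G. M. Ziegler. 0/1-integer programming: Optimization and augmentation are equivalent. \emph{Proc. ESA}, 1995, 473--483.
\bibitem{SX} S. Shao and C. Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.
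\bibitem{Shi} A. Shioura. Minimization of an M-convex function. \emph{Discrete Appl. Math.} 84 (1998), 215--220.
\bibitem{ST} A. Shioura and K. Tanaka. Polynomial-time algorithms for linear and convex optimization on jump systems. \emph{SIAM J. Discrete Math.} 21 (2007), 504--522.
\end{thebibliography}

\end{document}
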